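\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Accelerated Schatten-family methods: the dimension-free complexity of highly smooth stochastic nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many stochastic gradients are needed to find a stationary point of a highly smooth nonconvex function in the Schatten-$p$ geometries, $2\le p\le\infty$, which range from that of SGD to that of Muon. Suppose that the derivatives of orders $1$, $3$ and $s\ge3$ are Lipschitz with constants $L_1,L_3,L_s$, the initial gap is at most $\Delta$, and the noise satisfies a matrix covariance bound of size $\sigma$. For small $\epsilon$, our method reaches expected dual gradient norm $\epsilon$ with
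\[
\mathcal O\big(\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}+\Delta L_s^{1/s}\sigma^2\epsilon^{-3-1/s}\big)
\]
stochastic gradients. The constant depends only on $s$, and the same bound holds for multi-block mixed norms. For every $\sigma>0$ we prove a matching lower bound against all randomized algorithms, in high dimension and, if $s\ge4$, under a compatibility condition on the constants. With exact gradients and function values, a deterministic variant removes the logarithm from the $\epsilon^{-5/3}\log(1/\epsilon)$ bound known in Euclidean space.
\end{abstract}

\section{Introduction}

Most parameters of a neural network are matrices, and an optimizer must choose a norm in which to measure their updates. SGD uses the Frobenius norm, while Muon \cite{muon} uses the spectral norm. Ma, Zhang and He \cite{schattor} placed both in the \emph{Schattor} family, which covers the Schatten-$p$ norms with $p\in[2,\infty]$ and their multi-block mixtures. For a Lipschitz gradient and bounded noise covariance, these methods reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ iterations, or $\mathcal O(\epsilon^{-2})$ without noise. Neither bound has a factor depending on the matrix size.

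In Euclidean space, higher smoothness improves both exponents. A Lipschitz third derivative gives $\mathcal O(\epsilon^{-5/3}\log(1/\epsilon))$ with exact gradients \cite{guilty}, and a Lipschitz $s$th derivative gives $\widetilde{\mathcal O}(\epsilon^{-3-1/s})$ with noise \cite{he}. The first result rests on Nesterov acceleration, and there is reason to doubt that it survives in Muon's geometry. For convex functions that only have a Lipschitz gradient in the spectral norm, acceleration is impossible in high dimension, up to logarithms \cite{gn}.

We show that both improvements hold simultaneously throughout the Schattor family, with no logarithm and no dimension factor. Consider
\[
\min_{X\in\R^{m\times n}}f(X).
\]
Our method runs in epochs and has four ingredients.

\begin{enumerate}[leftmargin=.8cm,label=(\roman*)]
\item \textbf{An online ball oracle.} Directions come from a version of the Schatten ball oracle that is smoothed by its past prediction errors. It takes the place of a strongly convex regularizer.
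\item \textbf{Costs that sum to the last gradient.} Online-to-nonconvex conversion \cite{cmo} controls an average of gradients. We give the oracle costs whose sum is the gradient estimate at the last iterate. This removes the averaging bias, but it creates Bregman terms of unknown sign.
\item \textbf{A moment-matched perturbation.} We do not test these terms for nonconvexity. Each epoch ends with a mean-zero random step whose second and third moments make the expected change of $f$ cancel them. No function values are needed.
\item \textbf{Extrapolated momentum.} Gradients are tracked by a variant of the estimator in \cite{he}. Its error changes slowly, which keeps logarithms out of the noise term.
\end{enumerate}

\noindent\textbf{Contributions.} Let $s\ge2$ be an integer and $\nu:=\min\{s,3\}$. Assume that the derivatives of orders $1,\nu,s$ are Lipschitz and that the noise obeys the covariance bound of \cite{schattor}; see Assumption \ref{as:single}. Define
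\begin{equation}\label{eq:N}
\mathcal N(\epsilon):=\frac{\Delta L_1^{1/2}L_\nu^{1/(2\nu)}}{\epsilon^{3/2+1/(2\nu)}}+\frac{\Delta L_s^{1/s}\sigma^2}{\epsilon^{3+1/s}}.
\end{equation}
The first exponent is $5/3$ for $s\ge3$ and $7/4$ for $s=2$. The following results hold for all sufficiently small $\epsilon$, with constants depending only on $s$.
\begin{itemize}[leftmargin=.6cm]
\item $\mathcal O(\mathcal N(\epsilon))$ stochastic gradients suffice for every $p\in[2,\infty]$ and for every mixed norm of \cite{schattor} (Theorems \ref{th:single} and \ref{th:multi}). For $s\ge3$, this is to our knowledge new even in Euclidean space.
\item For every $\sigma>0$ and in high enough dimension, every randomized algorithm that draws a fresh sample at each query needs $\Omega(\mathcal N(\epsilon))$ queries (Theorem \ref{th:lower}). For $s\ge4$ this assumes $L_3^{s-1}\le L_1^{s-3}L_s^2$, which the best Lipschitz constants always satisfy up to a constant factor.
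\item With exact gradients and function values, a deterministic variant attains the first term of \eqref{eq:N} (Theorem \ref{th:exact}). For $s=3$ this closes the logarithmic gap between \cite{guilty} and the lower bound of Zhou \cite{zhou}.
\end{itemize}
These are bounds on oracle calls. The method needs to know the problem constants, and its direction subproblem is more expensive than a Muon step. We make no claim about running time.

\medskip
\noindent\textbf{Organization.} Section \ref{sec:pre} fixes notation and Section \ref{sec:oracle} constructs the oracles. Sections \ref{sec:single} and \ref{sec:multi} treat one block and several blocks, and Section \ref{sec:lower} states the lower bound. The proofs are collected in Section \ref{sec:proof}. Appendix \ref{app} discusses earlier work.

\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|_{S_p}$ for the Schatten-$p$ norm and $\ip{\cdot}{\cdot}$ for the trace inner product. In the single-block case, $\|\cdot\|=\|\cdot\|_{S_p}$ and $\|\cdot\|_*=\|\cdot\|_{S_q}$, where $p\in[2,\infty]$ and $1/p+1/q=1$. In the multi-block case, $X=([X]_1,\dots,[X]_J)$ and
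\begin{equation}\label{eq:mixed}
\|X\|:=\big\|(\omega_j\|[X]_j\|_{S_{p_j}})_{j}\big\|_\alpha,\qquad
\|A\|_*:=\big\|(\omega_j^{-1}\|[A]_j\|_{S_{q_j}})_{j}\big\|_\beta .
\end{equation}
Here $\omega_j>0$, the exponents $\alpha,p_j$ lie in $[2,\infty]$, and $\beta,q_j$ are their conjugates. In both cases, the closed-form ball oracle $\Delta^{\rm b}$ of \cite[Lemmas 1 and 2]{schattor} satisfies
\[
\|\Delta^{\rm b}(A)\|\le1,\qquad \ip{A}{\Delta^{\rm b}(A)}=-\|A\|_*,\qquad \Delta^{\rm b}(-A)=-\Delta^{\rm b}(A).
\]

The norm of a multilinear form is its supremum over unit vectors. We call $f$ \emph{$(j,L)$-smooth} if $f\in C^j$ and $\|\nabla^jf(X)-\nabla^jf(Y)\|\le L\|X-Y\|$ for all $X,Y$. We put
\[
D(X,Y):=f(X)-f(Y)-\ip{\nabla f(Y)}{X-Y},\qquad
\mathcal R(E_{1:T}):=\E_\eta\Big\|\sum_{t=1}^T\eta_tE_t\Big\|_*,
\]
where the $\eta_t$ are independent uniform signs. The letter $C$ denotes an absolute constant, and $C_s,c_s$ denote positive constants depending only on $s$. Their values may change from line to line.

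We use two known inequalities. The first is \cite[Lemmas 4 and 11]{schattor}, applied as in that paper with $\Lambda_j=(V_jV_j^T+\delta I)^{1-q_j/2}$ and $\delta\downarrow0$.

\begin{lemma}\label{lem:mart}
Let $\{A_k\}$ be a finite martingale difference sequence with $\E[[A_k]_j[A_k]_j^T]\preceq a_k^2V_jV_j^T$ for deterministic $a_k$ and $V_j$. Then
\[
\E\Big\|\sum_kA_k\Big\|_*^2\le\sigma^2\sum_ka_k^2,\qquad\text{where }\sigma:=\big\|(\omega_j^{-1}\|V_j\|_{S_{q_j}})_j\big\|_\beta .
\]
For a single block, $\sigma=\|V\|_{S_q}$.
\end{lemma}

The second is the noncommutative Khintchine inequality \cite{lpp} (see also \cite{px}), combined with Kahane's comparison of moments.

\begin{lemma}\label{lem:khin}
For $q\in[1,2]$ and $E_1,\dots,E_T\in\R^{m\times n}$, there is a decomposition $E_t=E_t'+E_t''$ with
\[
\Big\|\Big(\sum_tE_t'E_t'^T\Big)^{1/2}\Big\|_{S_q}+\Big\|\Big(\sum_tE_t''^TE_t''\Big)^{1/2}\Big\|_{S_q}\le C\,\mathcal R(E_{1:T}).
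\]
\end{lemma}

Since $\|\cdot\|_{S_{q/2}}$ is superadditive on positive semidefinite matrices, Lemma \ref{lem:khin} implies
\begin{equation}\label{eq:cotype}
\Big(\sum_t\|E_t\|_{S_q}^2\Big)^{1/2}\le C\,\mathcal R(E_{1:T}).
\end{equation}

\section{Oracles}\label{sec:oracle}

An \emph{online ball oracle with constant $\kappa$} is a deterministic rule of the following kind. In round $t$ it receives a hint $\hat A_t$, returns $Z_t$ with $\|Z_t\|\le1$, and then receives a cost $A_t$. For all sequences of hints and costs, it guarantees
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{A_t}{Z_t}\le-\Big\|\sum_{t=1}^TA_t\Big\|_*+\kappa\,\mathcal R(E_{1:T}),\qquad E_t:=A_t-\hat A_t .
\end{equation}
Regret bounds of Rademacher type were introduced in \cite{zigzag}. Our analysis needs one that allows hints and has an absolute constant, so we give a construction.

\subsection{Single-block oracles}

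The Frobenius norm of a matrix is the $S_1$-norm of the row vector of its entries, so we may assume $q\in[1,2)$. Let $\mu$ be the multiple of $\lambda^{q-1}d\lambda$ on $(0,\infty)$ for which
\begin{equation}\label{eq:mu}
\int\log(1+x^2/\lambda^2)\,d\mu(\lambda)=|x|^q\qquad\forall x\in\R.
\end{equation}
For each $\lambda>0$, start from $P_0=\lambda I_m$ and $Q_0=\lambda I_n$, and set
\[
P_t=P_{t-1}+E_tQ_{t-1}^{-1}E_t^T,\qquad Q_t=Q_{t-1}+E_t^TP_{t-1}^{-1}E_t .
\]
With $\psi(P,Q;A):=\log\det(I+P^{-1}AQ^{-1}A^T)$, define
\[
\varphi_t(A):=\int\psi(P_t,Q_t;A)\,d\mu(\lambda),\qquad\Psi_t:=\sum_{i=1}^t\varphi_{i-1}(E_i).
\]

\begin{lemma}\label{lem:phi}
For all $t$ and all $A,E\in\R^{m\times n}$:
\begin{enumerate}[label=(\alph*),leftmargin=.8cm]
\item $\varphi_t$ is convex, and $0\le\varphi_{t+1}\le\varphi_t\le\varphi_0=\|\cdot\|_{S_q}^q$;
\item $\|A\|_{S_q}^q\le\varphi_t(A)+2\Psi_t$;
\item $\varphi_t(A+E)+\varphi_t(A-E)\le2\varphi_t(A)+2\varphi_t(E)$;
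\item $\Psi_t^{1/q}\le C\,\mathcal R(E_{1:t})$.
\end{enumerate}
\end{lemma}

Let $\Phi_t:=\|\cdot\|_{S_q}$ if $\Psi_t=0$. Otherwise let
\[
\Phi_t(A):=\inf_{A'}\big\{\Psi_t^{1/q-1}\varphi_t(A')+\|A-A'\|_{S_q}\big\}.
\]
The oracle returns the element $Z_t$ of least Frobenius norm in
\begin{equation}\label{eq:play}
-\partial\Phi_{t-1}(A_1+\dots+A_{t-1}+\hat A_t).
\end{equation}

\begin{lemma}\label{lem:oracle1}
Rule \eqref{eq:play} is an online ball oracle for $\|\cdot\|_{S_p}$ with an absolute constant $\kappa_0$.
\end{lemma}

\subsection{Multi-block oracles}

After rescaling the blocks, we may take $\omega_j=1$. Run the single-block oracle on each block, and call its output $Z_{t,j}$. Run one more copy, with exponent $\alpha$, on the diagonal $J\times J$ hints $\operatorname{diag}(\ip{[\hat A_t]_j}{Z_{t,j}})$ and costs $\operatorname{diag}(\ip{[A_t]_j}{Z_{t,j}})$. Let $u_t$ be the diagonal of its output, and return $[Z_t]_j=u_{t,j}Z_{t,j}$.

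\begin{lemma}\label{lem:oracle2}
This rule is an online ball oracle for the norm \eqref{eq:mixed} with an absolute constant.
\end{lemma}

From now on, $\kappa$ is an absolute constant that is valid in both lemmas.

\section{Accelerated $S_p$-$S_q$ methods for single-block problems}\label{sec:single}

Fix an integer $s\ge2$, and recall that $\nu=\min\{s,3\}$.

\begin{assumption}\label{as:single}
\begin{enumerate}[label=(\alph*),leftmargin=.8cm]
\item The starting point satisfies $f(X_{\rm init})-\inf f\le\Delta$.
\item For $j\in\{1,\nu,s\}$, the function $f$ is $(j,L_j)$-smooth with respect to $\|\cdot\|_{S_p}$, where $L_j>0$.
\item There is $V\in\R^{m\times m}$ with $\|V\|_{S_q}\le\sigma$ such that, for all $X$,
\[
\E\,G(X;\xi)=\nabla f(X),\qquad\E\big[(G(X;\xi)-\nabla f(X))(G(X;\xi)-\nabla f(X))^T\big]\preceq VV^T.
\]
Each query uses a fresh independent sample $\xi$.
\end{enumerate}
\end{assumption}

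This is Assumption 1 of \cite{schattor} with smoothness of orders $\nu$ and $s$ added. The map $G(\cdot;\xi)$ need not be continuous. Given $\epsilon>0$, define $r:=(\epsilon/L_\nu)^{1/\nu}$ and $R:=(\epsilon/L_s)^{1/s}$. We assume
\begin{equation}\label{eq:small}
\epsilon/L_1\le r\le R\le\Delta/\epsilon,
\end{equation}
which holds for all sufficiently small $\epsilon$. The parameters are
\begin{equation}\label{eq:param}
T=\Big\lceil\sqrt{\frac{L_1r}{\epsilon}}\Big\rceil,\quad N=\Big\lceil\frac{\Delta}{\epsilon r}\Big\rceil,\quad\theta=\frac{r}{RT},\quad B=1+\Big\lfloor\frac{\theta\sigma^2}{\epsilon^2}\Big\rfloor,\quad B_0=1+\Big\lfloor\frac{\sigma^2}{\epsilon^2}\Big\rfloor .
\end{equation}

\subsection{Extrapolated momentum}

Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,s-1$, and put $c_i:=(\ell_i(\theta)-(1-\theta)\ell_i(0))/\theta$. The initial estimate $M_0$ is an average of $B_0$ stochastic gradients at $X_{\rm init}$. After each move we set
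\begin{equation}\label{eq:mom}
M_k=(1-\theta)M_{k-1}+\theta\sum_{i=0}^{s-1}c_i\,\bar G\Big(X_{k-1}+\frac i\theta(X_k-X_{k-1})\Big),
\end{equation}
where each $\bar G$ averages $B$ fresh samples. Write $e_k:=M_k-\nabla f(X_k)$.

\begin{lemma}\label{lem:mom}
Suppose that Assumption \ref{as:single} and \eqref{eq:small} hold. Suppose also that $X_k$ is chosen before the samples of iteration $k$ are drawn, and that $\|X_k-X_{k-1}\|\le(5+2\kappa)r/T$. Then $e_k-e_{k-1}=\theta(d_k+\Delta G_k)$, where
\[
\E\|e_k\|_*\le C_s\epsilon,\qquad\E\|d_k\|_*\le C_s\epsilon,\qquad\E\Big\|\sum_ka_k\Delta G_k\Big\|_*\le\frac{C_s\epsilon}{\sqrt\theta}\|a\|_2
\]
for every finite deterministic sequence $a$.
\end{lemma}

\subsection{The accelerated method}

Define $b_t:=((T+1-t)/T)^2$ for $1\le t\le T+1$, and $w_t:=b_t-b_{t+1}$ for $1\le t\le T$. Then
\begin{equation}\label{eq:weights}
b_1=1,\qquad\sum_{i=t}^Tw_i=b_t,\qquad w_t\le\frac{2\sqrt{b_t}}{T}.
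\end{equation}
Within an epoch, iterates are numbered from $0$ to $2T$. The first half of the epoch makes progress. The second half carries the gradient estimate along the perturbation.

\begin{algorithm}[!htbp]
\caption{An accelerated Schatten-family method}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} $X_0=X_{\rm init}$, the initial estimate $M_0$, and the parameters \eqref{eq:param}.
\For{each of $N$ epochs}
\State Restart the online ball oracle and set $Y_0=M_0$.
\For{$t=1,\dots,T$}
\State Give the oracle the hint $w_tY_{t-1}$ and receive $Z_t$.
\State Set $X_t=X_{t-1}+rw_tZ_t$ and compute $M_t$ by \eqref{eq:mom}.
\State Set $Y_t=Y_{t-1}+(M_t-M_{t-1})/b_t$ and give the oracle the cost $w_tY_t$.
\EndFor
\State Record $X_T$ and draw $\zeta$ according to \eqref{eq:kick}.
\State For $t=1,\dots,T$, set $X_{T+t}=X_T+(t/T)\zeta$ and compute $M_{T+t}$ by \eqref{eq:mom}.
\State Set $(X_0,M_0)\gets(X_{2T},M_{2T})$.
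\EndFor
\State \textbf{Output:} a point $\hat X$ chosen uniformly from the $N$ recorded points.
\end{algorithmic}
\end{algorithm}

To define the perturbation, draw fresh signs $\eta_1,\dots,\eta_T$ and form
\[
U:=\sum_{t=1}^T\eta_t\frac{X_t-X_{t-1}}{\sqrt{b_t}},\qquad W:=\sum_{t=1}^T\eta_t\frac{M_t-M_{t-1}}{\sqrt{b_t}}.
\]
Independently, draw $\tau\in\{1,\dots,T\}$ with $\mathbb P(\tau=t)=w_t$. If $\tau<T$, draw $\chi$ from the unique mean-zero distribution on the two points $1\pm\sqrt{1+1/(b_\tau b_{\tau+1})}$. If $\tau=T$, let $\chi=0$. Set
\begin{equation}\label{eq:kick}
\zeta:=\zeta'+\zeta'',\qquad\zeta':=U+\frac{2\kappa r}{T}\Delta^{\rm b}(W),\qquad\zeta'':=\chi\,(X_\tau-X_T).
\end{equation}

The following identity motivates this choice. The part $\zeta'$ will cancel its first Bregman sum together with the regret of the oracle, and $\zeta''$ will cancel the second sum.

\begin{lemma}\label{lem:id}
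For any differentiable $f$ and any $X_0,\dots,X_T$, let
\[
\bar Y_t:=\nabla f(X_0)+\sum_{i=1}^t\frac{\nabla f(X_i)-\nabla f(X_{i-1})}{b_i}.
\]
Then
\[
\sum_{t=1}^T\ip{\bar Y_t}{X_t-X_{t-1}}=f(X_T)-f(X_0)+\sum_{t=1}^T\frac{D(X_{t-1},X_t)}{b_t}+\sum_{t=1}^{T-1}\frac{w_t}{b_tb_{t+1}}D(X_T,X_t).
\]
\end{lemma}

The next lemma is the main step. It gives the decrease that a ball-oracle step of length $r$ would give on a linear function, although $r$ can be far larger than $\epsilon/L_1$.

\begin{lemma}\label{lem:descent}
Suppose that Assumption \ref{as:single} and \eqref{eq:small} hold. In each epoch of Algorithm \ref{alg}, we have $\|\zeta\|\le(5+2\kappa)r$. Conditionally on everything that precedes the draw of $\zeta$,
\begin{equation}\label{eq:descent}
\E_\zeta f(X_T+\zeta)\le f(X_0)-r\|\nabla f(X_T)\|_*+r\mathcal E+Cr\epsilon,
\end{equation}
where
\[
\mathcal E:=\|e_T\|_*+\sum_{t=1}^Tw_t\|Y_t-\bar Y_t\|_*+\frac{2\kappa}T\E_\eta\|W^e\|_*,\qquad W^e:=\sum_{t=1}^T\eta_t\frac{e_t-e_{t-1}}{\sqrt{b_t}}.
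\]
\end{lemma}

\begin{lemma}\label{lem:error}
Under the same hypotheses, $\E[\mathcal E]\le C_s\epsilon$ in every epoch.
\end{lemma}

\begin{theorem}\label{th:single}
Let $p\in[2,\infty]$, and suppose that Assumption \ref{as:single} and \eqref{eq:small} hold. Then the output of Algorithm \ref{alg} satisfies
\[
\E\|\nabla f(\hat X)\|_{S_q}\le C_s\epsilon .
\]
The algorithm performs at most $8\Delta L_1^{1/2}L_\nu^{1/(2\nu)}\epsilon^{-3/2-1/(2\nu)}$ iterations and uses at most $C_s\mathcal N(\epsilon)$ stochastic gradients.
\end{theorem}

Running the method with $\epsilon/C_s$ in place of $\epsilon$ gives accuracy $\epsilon$ at the same order of cost.

\subsection{Exact gradients}

If function values are available, the perturbation can be derandomized.

\begin{theorem}\label{th:exact}
Let $p\in[2,\infty]$ and $s=\nu\in\{2,3\}$. Suppose that Assumption \ref{as:single}(a),(b) and \eqref{eq:small} hold. Then a deterministic method finds $X$ with $\|\nabla f(X)\|_{S_q}\le C\epsilon$ using at most $C\Delta L_1^{1/2}L_\nu^{1/(2\nu)}\epsilon^{-3/2-1/(2\nu)}$ evaluations of $(f,\nabla f)$.
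\end{theorem}

\begin{remark}
If $f(X_T+u(X_t-X_T))=\sum_ja_ju^j$, then $D(X_T,X_t)=a_2+2a_3+3a_4+\cdots$. The second and third moments of $\chi$ are in the ratio $1:2$. By the Cauchy--Schwarz inequality, no nonzero random variable has second, third and fourth moments in the ratio $1:2:3$. The cancellation therefore stops at order three, which is also where the first term of \eqref{eq:N} stops improving.
\end{remark}

\section{Multi-block coupling via weighted norms}\label{sec:multi}

For a function of $J$ matrix blocks, we run Algorithm \ref{alg} with the mixed-norm ball oracle and the online oracle of Lemma \ref{lem:oracle2}.

\begin{assumption}\label{as:multi}
Assumption \ref{as:single}(a),(b) hold for the norm \eqref{eq:mixed}. The stochastic gradient is unbiased and uses fresh samples. Its $j$th block satisfies the covariance bound of Assumption \ref{as:single}(c) with a matrix $V_j$, and $\|(\omega_j^{-1}\|V_j\|_{S_{q_j}})_j\|_\beta\le\sigma$.
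\end{assumption}

\begin{theorem}\label{th:multi}
Under Assumption \ref{as:multi} and \eqref{eq:small}, the conclusions of Theorem \ref{th:single} hold with $\|\cdot\|_*$ in place of $\|\cdot\|_{S_q}$. Theorem \ref{th:exact} extends in the same way. The constants do not depend on $J$, the block sizes, the weights, or the exponents $\alpha$ and $p_j$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm is any randomized procedure that queries $G$ adaptively, with a fresh sample each time, and then outputs a point $\hat X$. The starting point is $0$.

The next lemma turns a chain-structured function into a hard instance for all such algorithms. The noise, however small, is used to hide what a query would otherwise reveal about undiscovered directions. Norms in the lemma are Euclidean, and $\Pi_i$ denotes projection onto the first $i$ coordinates.

\begin{lemma}\label{lem:lift}
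Let $\phi\in C^\infty(\R^d)$ be $(j,\Lambda_j)$-smooth with $\Lambda_j>0$ for $1\le j\le s$. Let $K<d$ and $\Gamma\in(0,\infty]$, and suppose that
\begin{enumerate}[label=(\roman*),leftmargin=.9cm]
\item $\inf_y\ip{\nabla\phi(y)}{y}>-\infty$;
\item if $y=\Pi_iy$ with $i<d$, then $\nabla\phi(y)=\Pi_{i+1}\nabla\phi(y)$ and $|\partial_{i+1}\phi(y)|\le\Gamma$;
\item if $y=\Pi_Ky$, then $\|\nabla\phi(y)\|_2\ge4\epsilon$.
\end{enumerate}
For every $\sigma>0$ and all large $n$, there is a random function $F$ on $\R^n$, with an unbiased gradient oracle of variance at most $\sigma^2$, that has the following properties. It is $(j,C_s\Lambda_j)$-smooth for $j\le s$, and $F(0)-\inf F\le\phi(0)-\inf\phi$. Every algorithm that makes at most $\frac K8\max\{1,\sigma^2/(2\Gamma^2)\}$ queries has $\E\|\nabla F(\hat x)\|_2>\epsilon$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $\sigma>0$ and $\epsilon/L_1\le r\le R\le c_s\Delta/\epsilon$, with $c_s$ small enough. If $s\ge4$, assume also that
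\begin{equation}\label{eq:compat}
L_3^{s-1}\le L_1^{s-3}L_s^2 .
\end{equation}
Then the following holds for all sufficiently large $n$, all $m\ge1$ and all $p\in[2,\infty]$. For every algorithm that makes at most $c_s\mathcal N(\epsilon)$ queries, some instance on $\R^{m\times n}$ satisfying Assumption \ref{as:single} has $\E\|\nabla f(\hat X)\|_{S_q}>\epsilon$.
\end{theorem}

By the Landau--Kolmogorov inequality, the best constant $L_3$ satisfies \eqref{eq:compat} up to a factor $C_s$. The condition therefore only excludes values of $L_3$ that the other two constants already improve.

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the results in Section \ref{sec:oracle}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:phi}}]
Write $A^\sharp:=\left(\begin{smallmatrix}0&A\\-A^T&0\end{smallmatrix}\right)$ and $\mathcal D:=\operatorname{diag}(P,Q)$. Schur's formula gives
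\begin{equation}\label{eq:psi}
\psi(P,Q;A)=\log\frac{\det(\mathcal D+A^\sharp)}{\det\mathcal D}=\log\frac{\det(P+AQ^{-1}A^T)}{\det P}=\log\frac{\det(Q+A^TP^{-1}A)}{\det Q}.
\end{equation}
Thus $\psi$ is nonnegative and nonincreasing in $P$ and in $Q$, while $\psi+\log\det P+\log\det Q$ is nondecreasing in both.

(a) The inequalities follow from this monotonicity and \eqref{eq:mu}. For convexity, define skew-symmetric matrices, independent of $\lambda$, by
\[
\mathbf J_0=0\in\R^{(m+n)\times(m+n)},\qquad\mathbf J_t=\begin{pmatrix}\mathbf J_{t-1}&E_t^\sharp\oplus0\\-(E_t^\sharp\oplus0)^T&\mathbf J_{t-1}\end{pmatrix}.
\]
We claim that the Schur complement of $\lambda I+\mathbf J_t$ onto its first $m+n$ coordinates is $\mathcal D_t=\operatorname{diag}(P_t,Q_t)$. By induction, eliminating the other coordinates inside each copy of $\lambda I+\mathbf J_{t-1}$ turns that copy into $\mathcal D_{t-1}$. Eliminating the second copy then gives $\mathcal D_{t-1}+E_t^\sharp\mathcal D_{t-1}^{-1}(E_t^\sharp)^T=\mathcal D_t$, as claimed. Hence
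\[
\psi(P_t,Q_t;A)=\log\det(\lambda I+\mathbf J_t+A^\sharp\oplus0)-\log\det(\lambda I+\mathbf J_t).
\]
For skew-symmetric $\mathbf J$ we have $2\log\det(I+\mathbf J/\lambda)=\log\det(I+\mathbf J^T\mathbf J/\lambda^2)$. So \eqref{eq:mu} gives
\[
2\varphi_t(A)=\|\mathbf J_t+A^\sharp\oplus0\|_{S_q}^q-\|\mathbf J_t\|_{S_q}^q,
\]
which is convex in $A$.

(b) By \eqref{eq:psi}, both $\log\det(P_t/\lambda)$ and $\log\det(Q_t/\lambda)$ equal $\sum_{i\le t}\psi(P_{i-1},Q_{i-1};E_i)$, whose integral is $\Psi_t$. It remains to integrate
\[
\psi(\lambda I,\lambda I;A)\le\psi(P_t,Q_t;A)+\log\det(P_t/\lambda)+\log\det(Q_t/\lambda).
\]

(c) We prove the inequality for $\psi$ and then integrate. Multiplying $A$ and $E$ by $P^{-1/2}$ on the left and $Q^{-1/2}$ on the right, we may assume $\mathcal D=I$. Let $K:=(I+A^\sharp)^{-1}E^\sharp$. Since $(I+A^\sharp)^{-1}$ is a contraction, $K^TK\preceq(E^\sharp)^TE^\sharp$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
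\[
\det(I-K^2)\le\sqrt{\det(I+KK^T)\det(I+K^TK)}=\det(I+K^TK).
\]
Therefore
\[
\psi(A+E)+\psi(A-E)-2\psi(A)=\log\det(I-K^2)\le\log\det(I+(E^\sharp)^TE^\sharp)=2\psi(E).
\]

(d) Take the decomposition of Lemma \ref{lem:khin}, fix $\lambda$, and put $\bar P:=\lambda^{-1}\sum_iE_i'E_i'^T$ and $\bar Q:=\lambda^{-1}\sum_iE_i''^TE_i''$. The functions
\[
g(P):=\log\det(I+P^{-1}\bar P),\qquad h(Q):=\log\det(I+Q^{-1}\bar Q)
\]
are nonnegative and nonincreasing. For $(P,Q,E)=(P_{i-1},Q_{i-1},E_i)$, formula \eqref{eq:psi} gives
\begin{align*}
\psi(P,Q;E)-\psi(P+\bar P,Q;E)&=g(P_{i-1})-g(P_i),\\
\psi(P+\bar P,Q;E)-\psi(P+\bar P,Q+\bar Q;E)&=h(Q)-h(Q+E^T(P+\bar P)^{-1}E)\\
&\le h(Q_{i-1})-h(Q_i).
\end{align*}
Moreover,
\begin{align*}
\psi(P+\bar P,Q+\bar Q;E)&\le\|(\lambda I+\bar P)^{-1/2}E_i(\lambda I+\bar Q)^{-1/2}\|_{S_2}^2\\
&\le\tfrac2\lambda\|(\lambda I+\bar P)^{-1/2}E_i'\|_{S_2}^2+\tfrac2\lambda\|E_i''(\lambda I+\bar Q)^{-1/2}\|_{S_2}^2 .
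\end{align*}
The last bound sums over $i$ to $2\Tr((\lambda I+\bar P)^{-1}\bar P)+2\Tr((\lambda I+\bar Q)^{-1}\bar Q)$. This is at most $2g(\lambda I)+2h(\lambda I)$, because $x/(1+x)\le\log(1+x)$. Adding the three estimates yields
\[
\sum_{i\le t}\psi(P_{i-1},Q_{i-1};E_i)\le3g(\lambda I)+3h(\lambda I).
\]
By \eqref{eq:mu}, the integrals of $g(\lambda I)$ and $h(\lambda I)$ are the $q$th powers of the two norms in Lemma \ref{lem:khin}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:oracle1}}]
The function $\Phi_t$ is convex and $1$-Lipschitz for $\|\cdot\|_*$, so $\|Z_t\|\le1$. Also $\Phi_t\le\Phi_{t-1}$ by Lemma \ref{lem:phi}(a). Part (b) and the inequality $x\le y+y^{1-q}x^q$, with $y=\Psi_T^{1/q}$, give
\begin{equation}\label{eq:Philow}
\Phi_T(A)\ge\|A\|_*-3\Psi_T^{1/q}.
\end{equation}

Let $\delta_t:=\sup_A\{\Phi_{t-1}(A+E_t)+\Phi_{t-1}(A-E_t)-2\Phi_{t-1}(A)\}$. If $\Psi_t=0$, then $E_t=0$ and $\delta_t=0$. Otherwise we claim that
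\begin{equation}\label{eq:delta}
\delta_t\le8\Psi_t^{1/q-1}(\Psi_t-\Psi_{t-1})\le16\big(\Psi_t^{1/q}-\Psi_{t-1}^{1/q}\big).
\end{equation}
The second inequality is concavity. For the first, suppose that $\Psi_t\le2\Psi_{t-1}$. Using $A'\pm E_t$ in the infimum and applying part (c), we get $\delta_t\le2\Psi_{t-1}^{1/q-1}(\Psi_t-\Psi_{t-1})$, which suffices. If instead $\Psi_t>2\Psi_{t-1}$, part (b) gives $\|E_t\|_*^q\le2\Psi_t$. Then $\delta_t\le2\|E_t\|_*\le4\Psi_t^{1/q}$, which also suffices.

Put $\Sigma_t:=A_1+\dots+A_t$ and $A:=\Sigma_{t-1}+\hat A_t$, so that $\Sigma_t=A+E_t$. The subgradient inequality gives
\[
\Phi_{t-1}(A-E_t)\ge\Phi_{t-1}(A)+\ip{E_t}{Z_t},\qquad\Phi_{t-1}(\Sigma_{t-1})\ge\Phi_{t-1}(A)+\ip{\hat A_t}{Z_t}.
\]
Hence $\Phi_t(\Sigma_t)\le\Phi_{t-1}(\Sigma_{t-1})-\ip{A_t}{Z_t}+\delta_t$. Summing and using \eqref{eq:Philow} and \eqref{eq:delta}, we obtain $\sum_t\ip{A_t}{Z_t}\le-\|\Sigma_T\|_*+19\Psi_T^{1/q}$. Part (d) completes the proof.
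\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:oracle2}}]
Taking the diagonal does not increase a Schatten norm, so $\|Z_t\|\le\|u_t\|_\alpha\le1$. Let $\mathcal R_j$ be the Rademacher average of the errors in block $j$, and let $v_j:=\sum_t\ip{[A_t]_j}{Z_{t,j}}$. Lemma \ref{lem:oracle1} gives $\|\sum_t[A_t]_j\|_{S_{q_j}}\le|v_j|+\kappa_0\mathcal R_j$. For the outer copy it gives
\[
\sum_t\ip{A_t}{Z_t}\le-\|v\|_\beta+\kappa_0\E_\eta\Big\|\Big(\sum_t\eta_t\ip{[E_t]_j}{Z_{t,j}}\Big)_j\Big\|_\beta .
\]
Since $\beta\le2$, Jensen's inequality bounds the expectation by the $\ell_\beta$-norm of the numbers $(\sum_t\|[E_t]_j\|_{S_{q_j}}^2)^{1/2}$. By \eqref{eq:cotype}, this is at most $C\|(\mathcal R_j)_j\|_\beta$. Finally, $\|(\mathcal R_j)_j\|_\beta\le\mathcal R(E_{1:T})$ by convexity of the norm. These bounds give \eqref{eq:regret} with $\kappa=(1+C)\kappa_0$.
\end{proof}

\subsection{Proof of the results in Sections \ref{sec:single} and \ref{sec:multi}}

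\begin{proof}[\textbf{Proof of Lemma \ref{lem:mom}}]
Let $g(u):=\nabla f(X_{k-1}+u(X_k-X_{k-1})/\theta)$. Since $\|X_k-X_{k-1}\|/\theta\le(5+2\kappa)R$ and $L_sR^s=\epsilon$, the derivative $g^{(s-1)}$ is $C_s\epsilon$-Lipschitz in $\|\cdot\|_*$. Apply the interpolation remainder bound to $\ip{g(\cdot)}{Z}$ for each unit vector $Z$. This gives
\[
\Big\|\sum_i\ell_i(\theta)g(i)-g(\theta)\Big\|_*\le\frac{C_s\epsilon}{s!}\prod_{i=0}^{s-1}|\theta-i|\le C_s\epsilon\theta .
\]
By the definition of $c_i$, it follows that $\theta\sum_ic_ig(i)=\nabla f(X_k)-(1-\theta)\nabla f(X_{k-1})+\theta v_k$ with $\|v_k\|_*\le C_s\epsilon$. Thus
\[
e_k=(1-\theta)e_{k-1}+\theta(v_k+\Delta G_k),
\]
where $\Delta G_k$ is the sampling error of the sum in \eqref{eq:mom}.

The $\Delta G_k$ are martingale differences with $\E[\Delta G_k\Delta G_k^T]\preceq B^{-1}(\sum_ic_i^2)VV^T$. We have $|c_i|\le1+\max_{[0,1]}|\ell_i'|\le C_s$ and $\sigma^2/B\le\epsilon^2/\theta$, so Lemma \ref{lem:mart} gives the third bound. It also gives $\E\|e_0\|_*\le\epsilon$. Unrolling the recursion and using $\sum_i(1-\theta)^{2i}\le1/\theta$ gives the first bound. The second follows with $d_k:=v_k-e_{k-1}$.
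\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:id}}]
Put $a_i:=1/b_{i+1}-1/b_i=w_i/(b_ib_{i+1})$ for $1\le i<T$. Since $b_1=1$, we have $\bar Y_t=\nabla f(X_t)/b_t-\sum_{1\le i<t}a_i\nabla f(X_i)$. The left-hand side of the identity therefore equals
\begin{align*}
&\sum_t\frac{\ip{\nabla f(X_t)}{X_t-X_{t-1}}}{b_t}-\sum_ia_i\ip{\nabla f(X_i)}{X_T-X_i}\\
&\quad=\sum_t\frac{f(X_t)-f(X_{t-1})+D(X_{t-1},X_t)}{b_t}-\sum_ia_i\big(f(X_T)-f(X_i)-D(X_T,X_i)\big).
\end{align*}
Each increment $f(X_t)-f(X_{t-1})$ has total coefficient $1/b_t-\sum_{i<t}a_i=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:descent}}]
\emph{Step 1: sizes.} By \eqref{eq:weights}, $\|X_t-X_T\|\le rb_{t+1}$ and $\|U\|\le2r$. For $\tau<T$ we have $|\chi|\le2+1/b_{\tau+1}$. Hence $\|\zeta'\|\le(2+2\kappa)r$ and $\|\zeta''\|\le3r$, which proves the bound on $\zeta$.

If $\nu=3$, a central difference of $\nabla^2f$ with step $u$ shows that $\|\nabla^3f\|\le L_1/u+L_3u/2$. So $f$ is $(2,L_2)$-smooth with $L_2:=\sqrt{2L_1L_3}$. For both values of $\nu$, the choice of $r$ and $T$ then gives
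\begin{equation}\label{eq:three}
L_1r/T^2\le\epsilon,\qquad L_2r^2/T\le2\epsilon,\qquad L_\nu r^\nu=\epsilon .
\end{equation}

\emph{Step 2: Taylor expansion.} Let $H:=\nabla^2f(X_T)$ and $\mathcal T(Z):=\sum_{j=2}^\nu\frac1{j!}\nabla^jf(X_T)[Z]^j$. The variables $\zeta'$ and $\zeta''$ are independent. The first is symmetric because $\Delta^{\rm b}$ is odd, and the second has mean zero. Since $\mathcal T$ has degree at most three, all mixed terms have mean zero, and so
\begin{equation}\label{eq:taylor}
\E_\zeta f(X_T+\zeta)\le f(X_T)+\E\mathcal T(\zeta')+\E\mathcal T(\zeta'')+Cr\epsilon .
\end{equation}

\emph{Step 3: the term $\zeta''$.} Condition on $\tau=t<T$, and write $Z:=X_t-X_T$ and $\gamma:=1/(b_tb_{t+1})$. Both values of $\chi$ satisfy $\chi^2=2\chi+\gamma$. Hence $\E\chi^2=\gamma$ and $\E\chi^3=2\gamma$, which gives
\[
\E\mathcal T(\chi Z)=\gamma\Big(\tfrac12H[Z]^2+\tfrac13\nabla^3f(X_T)[Z]^3\Big),
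\]
with the cubic term omitted if $\nu=2$. On the other hand,
\[
D(X_T,X_t)=\int_0^1u\,\nabla^2f(X_T+uZ)[Z]^2\,du .
\]
This differs from the expression in parentheses by at most $L_\nu\|Z\|^{\nu+1}\le r\epsilon\,b_{t+1}^2\le r\epsilon/\gamma$. Averaging over $\tau$, we obtain
\begin{equation}\label{eq:kick2}
\E\mathcal T(\zeta'')\le\sum_{t<T}\frac{w_t}{b_tb_{t+1}}D(X_T,X_t)+r\epsilon .
\end{equation}

\emph{Step 4: the term $\zeta'$.} Put $c:=2\kappa r/T$. By symmetry, $\E\mathcal T(\zeta')=\frac12\E H[\zeta']^2$. For every choice of signs, expanding the square gives
\begin{equation}\label{eq:square}
\tfrac12H[\zeta']^2\le\tfrac12H[U]^2-c\|W\|_*+c\|W-HU\|_*+\tfrac12L_1c^2 .
\end{equation}
The segment $[X_{t-1},X_t]$ has length at most $rw_t$ and lies within distance $rb_t$ of $X_T$. Therefore
\[
\|W-HU\|_*\le\|W^e\|_*+\sum_t\frac{L_2r^2b_tw_t}{\sqrt{b_t}}\le\|W^e\|_*+L_2r^2 .
\]
For the same reason,
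\[
\tfrac12\E H[U]^2=\sum_t\frac{H[X_t-X_{t-1}]^2}{2b_t}\le\sum_t\frac{D(X_{t-1},X_t)}{b_t}+\frac{L_2r^3}2\sum_tw_t^2 .
\]
Since $\sum_tw_t^2\le2/T$, the bounds \eqref{eq:three} yield
\begin{equation}\label{eq:kick1}
\E\mathcal T(\zeta')\le\sum_t\frac{D(X_{t-1},X_t)}{b_t}-c\,\E_\eta\|W\|_*+c\,\E_\eta\|W^e\|_*+Cr\epsilon .
\end{equation}

\emph{Step 5: the oracle.} Insert \eqref{eq:kick2} and \eqref{eq:kick1} into \eqref{eq:taylor} and apply Lemma \ref{lem:id}. The result is
\begin{equation}\label{eq:almost}
\E_\zeta f(X_T+\zeta)\le f(X_0)+r\sum_tw_t\ip{\bar Y_t}{Z_t}-c\,\E_\eta\|W\|_*+c\,\E_\eta\|W^e\|_*+Cr\epsilon .
\end{equation}
By \eqref{eq:weights}, the costs given to the oracle sum to
\[
\sum_tw_tY_t=M_0+\sum_t(M_t-M_{t-1})=M_T .
\]
The prediction errors are $E_t=(w_t/\sqrt{b_t})\,(M_t-M_{t-1})/\sqrt{b_t}$, with $w_t/\sqrt{b_t}\le2/T$. The contraction principle for random signs gives $\mathcal R(E_{1:T})\le\frac2T\E_\eta\|W\|_*$. So \eqref{eq:regret} implies
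\[
r\sum_tw_t\ip{Y_t}{Z_t}\le-r\|M_T\|_*+c\,\E_\eta\|W\|_* .
\]
Substitute this into \eqref{eq:almost}. Replacing $\bar Y_t$ by $Y_t$ and $M_T$ by $\nabla f(X_T)$ costs the remaining two terms of $r\mathcal E$, and \eqref{eq:descent} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:error}}]
Every step has length at most $(5+2\kappa)r/T$, so Lemma \ref{lem:mom} applies to the whole run. Note that $\theta T\le1$. In the numbering of the epoch,
\[
Y_t-\bar Y_t=e_0+\theta\sum_{i\le t}\frac{d_i+\Delta G_i}{b_i}.
\]
With $l:=T+1-t$, we have $w_t\le2l/T^2$ and $\sum_{i\le t}b_i^{-2}\le T^4\sum_{j\ge l}j^{-4}\le\frac43T^4l^{-3}$. Hence
\[
\sum_tw_t\Big(\sum_{i\le t}b_i^{-2}\Big)^{1/2}\le\frac52\sum_{l=1}^Tl^{-1/2}\le5\sqrt T .
\]
Using $\sum_{t\ge i}w_t=b_i$ for the terms $d_i$, we get
\[
\sum_tw_t\E\|Y_t-\bar Y_t\|_*\le C_s\epsilon\big(1+\theta T+5\sqrt{\theta T}\big).
\]
The signs $\eta_t$ are independent of the first half of the epoch, and $T\sqrt{b_t}\ge1$. Conditioning on the signs therefore gives $T^{-1}\E\|W^e\|_*\le C_s\epsilon(\theta T+\sqrt{\theta T})$. Finally, $\E\|e_T\|_*\le C_s\epsilon$.
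\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:single}}]
Take expectations in \eqref{eq:descent}, apply Lemma \ref{lem:error}, and sum over the epochs. This gives
\[
\E\|\nabla f(\hat X)\|_*\le\frac{\Delta}{rN}+C_s\epsilon\le C_s\epsilon .
\]
By \eqref{eq:small}, $N\le2\Delta/(\epsilon r)$ and $T\le2\sqrt{L_1r/\epsilon}$. The number of iterations is thus $2NT\le8\Delta L_1^{1/2}\epsilon^{-3/2}r^{-1/2}$, as claimed. Since $R\le\Delta/\epsilon$, the number of samples is
\[
B_0+2sNTB\le1+\frac{\sigma^2}{\epsilon^2}+2sNT+\frac{4s\Delta\sigma^2}{\epsilon^3R}\le C_s\mathcal N(\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:exact}}]
Run the first half of each epoch with $M_t=\nabla f(X_t)$, so that $\mathcal E=0$. With $T$ further queries we can evaluate, for every sign vector,
\[
\widehat W:=\sum_t\eta_t\frac{\nabla f(X_T+X_t-X_{t-1})-\nabla f(X_T)}{\sqrt{b_t}} .
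\]
We have $\|\widehat W-HU\|_*\le\sum_tL_2r^2w_t^2/(2\sqrt{b_t})\le L_2r^2/T\le2\epsilon$. Choose $\eta^*$ to minimize $\frac12\ip{\widehat W}{U}-c\|W\|_*$, which is an even function of the signs. Since $\|U\|\le2r$, the value of $\frac12H[U]^2-c\|W\|_*$ at $\pm\eta^*$ exceeds its mean over all signs by at most $4r\epsilon$.

Now form $\zeta'$ from signs that are uniform on $\{\eta^*,-\eta^*\}$. It is still symmetric. By \eqref{eq:square}, inequality \eqref{eq:kick1} still holds, with $\E_\eta$ denoting the mean over all signs. Hence \eqref{eq:descent} holds for a perturbation with at most $4T$ possible values.

Evaluate $f$ at all these values of $X_T+\zeta$ and start the next epoch from the best one. Then \eqref{eq:descent} holds without the expectation, and the epoch costs at most $7T$ queries. After $N$ epochs, the recorded point with the smallest gradient has $\|\nabla f\|_*\le C\epsilon$.
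\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:multi}}]
The proofs in this subsection use only three properties of the norm: an odd ball oracle, inequality \eqref{eq:regret}, and Lemma \ref{lem:mart}. For the norm \eqref{eq:mixed}, these are supplied by Section \ref{sec:pre} and Lemma \ref{lem:oracle2}. The covariance bound in the proof of Lemma \ref{lem:mom} is read block by block.
\end{proof}

\subsection{Proof of the results in Section \ref{sec:lower}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lift}}]
\emph{The function.} Fix a smooth function $a$ with $a(u)=u$ on $[0,1]$, $0\le a'\le1$, and $a'=0$ on $[2,\infty)$. Fix a smooth nondecreasing $h$ with $h=0$ on $[0,1/4]$ and $h'=2$ on $[1,\infty)$. For $\rho>0$, the map $\vartheta(x):=\rho\,a(\|x\|_2/\rho)\,x/\|x\|_2$ is $1$-Lipschitz and is the identity for $\|x\|_2\le\rho$. It satisfies $\|\vartheta\|_2\le2\rho$ and $\|\nabla^i\vartheta\|\le C_s\rho^{1-i}$ for $i\le s+1$. Let $O\in\R^{n\times d}$ be a uniformly random matrix with orthonormal columns, and set
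\[
F(x):=\phi(y)+\Lambda_1\rho^2h(\|x\|_2^2/\rho^2),\qquad y:=O^T\vartheta(x).
\]

The bound on the gap is immediate. For large $\rho$ we have $\|\nabla\phi(y)\|_2\le3\Lambda_1\rho$. The chain rule then gives $\|\nabla^{j+1}F\|\le C_s\sum_{i=1}^j\Lambda_i\rho^{i-j}$, which is at most $C_s\Lambda_j$ for large $\rho$. These choices of $\rho$ do not depend on $n$.

After increasing $\rho$ once more, we claim that
\begin{equation}\label{eq:large}
\|\nabla\phi(y)\|_2\ge3.5\epsilon\quad\Longrightarrow\quad\|\nabla F(x)\|_2\ge3\epsilon .
\end{equation}
If $\|x\|_2\ge\rho$, then $\|\nabla F(x)\|_2\ge4\Lambda_1\rho-3\Lambda_1\rho$. Otherwise $\nabla F(x)=O\nabla\phi(y)+\lambda x$, where $\lambda\ge0$, and $\lambda=0$ unless $\|x\|_2\ge\rho/2$. Let $-c_\phi$ be the infimum in (i). Then
\[
\|\nabla F(x)\|_2^2\ge\|\nabla\phi(y)\|_2^2-2\lambda c_\phi+\lambda^2\rho^2/4\ge\|\nabla\phi(y)\|_2^2-4c_\phi^2/\rho^2 .
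\]
This proves \eqref{eq:large}.

\emph{The oracle.} Put $\pi:=\min\{1,2\Gamma^2/\sigma^2\}$, so that the query budget is $K_0:=K/(8\pi)$. Put $\pi':=\min\{1,1/(8K_0)\}$. Choose $\delta>0$ with $\Lambda_1\delta\le\epsilon/2$ and $\Lambda_1^2\delta^2d/\pi'\le\sigma^2/2$. Given $y$, let $i$ be the last index with $|y_i|>\delta$, or $0$ if there is none, and let $\bar y:=\Pi_iy$. With independent Bernoulli variables $\xi,\xi'$ of means $\pi,\pi'$, define
\[
\hat g(y):=\Pi_i\nabla\phi(\bar y)+\frac\xi\pi(I-\Pi_i)\nabla\phi(\bar y)+\frac{\xi'}{\pi'}\big(\nabla\phi(y)-\nabla\phi(\bar y)\big).
\]
This estimator is unbiased. By (ii) and the choice of $\delta$, each of its two random terms has variance at most $\sigma^2/2$. The oracle for $F$ substitutes $\hat g(y)$ for $\nabla\phi(y)$ in the chain rule. Since $\vartheta$ is $1$-Lipschitz, its variance is at most $\sigma^2$.

\emph{The progress of an algorithm.} With probability at least $3/4$, no query has $\xi'=1$ and at most $K$ queries have $\xi=1$. Fix such coins, and fix the random seed of the algorithm. Treat the output as one final query, and let $\gamma_t\le K$ be the number of queries before the $t$th that have $\xi=1$.

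Consider a modified run in which query $x_t$ is answered using $\hat g(\Pi_{\gamma_t}y_t)$, where $y_t:=O^T\vartheta(x_t)$. By (ii), this vector is supported on the first $\gamma_{t+1}$ coordinates. By induction, $x_t$ depends on $O$ only through its first $\gamma_t$ columns. Given these, each remaining column is uniform on the unit sphere of their orthogonal complement. Thus
\[
\E\|(I-\Pi_{\gamma_t})y_t\|_2^2\le\frac{4\rho^2d}{n-d}.
\]
For large $n$, Markov's inequality and a union bound show that $\|(I-\Pi_{\gamma_t})y_t\|_2\le\delta$ for all $t$ with probability at least $3/4$. On this event, $y_t$ and $\Pi_{\gamma_t}y_t$ have the same $i$ and $\bar y$, so the true run coincides with the modified one. By (iii), the output then has $\|\nabla\phi(y)\|_2\ge4\epsilon-\Lambda_1\delta\ge3.5\epsilon$. With \eqref{eq:large}, we conclude that $\E\|\nabla F(\hat x)\|_2\ge\frac9{16}\cdot3\epsilon>\epsilon$.
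\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
It suffices to treat Euclidean space. Indeed, given $F$ on $\R^n$, let $f(X)$ be $F$ evaluated at the first row of $X$. This row has Euclidean norm at most $\|X\|_{S_p}$, so the smoothness constants do not increase. Gradients and noise are supported on the first row. Hence $\|\nabla f\|_{S_q}=\|\nabla F\|_2$, and Assumption \ref{as:single}(c) holds with $V=\operatorname{diag}(\sigma,0,\dots,0)$.

It also suffices to obtain each term of \eqref{eq:N} separately. In both cases we apply Lemma \ref{lem:lift} to $\phi(y):=24\epsilon\ell\,\phi_0(y/\ell)$. Here $\phi_0$ is a chain with gap at most $12N_0$, where $N_0:=\lfloor\Delta/(288\epsilon\ell)\rfloor$. The length $\ell$ is $\bar CR$ or $\bar Cr$, for a large constant $\bar C$ depending only on $s$. Taking $c_s$ small ensures $N_0\ge2$. Averaging over the random $F$ then yields a single hard instance.

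\emph{The noise term.} Let $\phi_0$ be the function of \cite{cdhs1} on $\R^{N_0}$:
\[
\phi_0(y)=\sum_{i=1}^{N_0}\big[g_1(-y_{i-1})g_2(-y_i)-g_1(y_{i-1})g_2(y_i)\big],\qquad y_0:=1 .
\]
Here $g_1(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$ and $g_1(u)=0$ otherwise, and $g_2(u)=\sqrt e\int_{-\infty}^ue^{-v^2/2}dv$. By \cite[Lemmas 2 and 3]{cdhs1} and \cite[Lemma 2]{acdfsw}, its gap is at most $12N_0$ and it is $(j,C_s)$-smooth for $j\le s$. It satisfies (ii) with bound $23$, and $\|\nabla\phi_0(y)\|_2>1$ when $y_{N_0}=0$. Property (i) holds because $g_j(u)$ and $ug_j'(u)$ are bounded.

Take $\ell=\bar CR$. Since $\epsilon R^{-j}\le L_j$ for $j\in\{1,\nu,s\}$, the function $F$ has the required smoothness when $\bar C$ is large. Lemma \ref{lem:lift}, with $K=N_0-1$ and $\Gamma=552\epsilon$, gives the lower bound $c_s\Delta\sigma^2/(\epsilon^3R)$. This is the second term of \eqref{eq:N}.

\emph{The first term.} For $\varrho\ge1$, let
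\[
\Upsilon_\varrho(u):=120\int_1^u\frac{v^2(v-1)}{1+(v/\varrho)^2}\,dv .
\]
By \cite[Lemmas 2 and 3]{cdhs2}, we have $\Upsilon_\varrho\ge0$, $\Upsilon_\varrho(0)\le10$, and $|\Upsilon_\varrho^{(j+1)}|\le C_s\varrho^{3-j}$ for $1\le j\le s$. By the same lemmas, the function
\[
\bar\phi(u_0,\dots,u_{N_0}):=\frac12(u_0-1)^2+\frac12\sum_{i=1}^{N_0}(u_i-u_{i-1})^2+\sum_{i=0}^{N_0-1}\Upsilon_\varrho(u_i)
\]
has gradient norm at least $1/4$ whenever $u_{N_0-1}=u_{N_0}=0$.

Following the idea of Zhou \cite{zhou}, we replace each link by a longer quadratic chain. Let $M:=\lfloor\sqrt{L_1r/\epsilon}\rfloor$. Take $\varrho=M$ if $\nu=3$, and $\varrho=1$ if $\nu=2$. For $y=(y_0,\dots,y_{MN_0})$, put $v_l:=y_l$ if $M$ divides $l$, and $v_l:=\sqrt M\,y_l$ otherwise. Define
\[
\phi_0(y):=\frac12(v_0-1)^2+\frac M2\sum_{l=1}^{MN_0}(v_l-v_{l-1})^2+\sum_{i=0}^{N_0-1}\Upsilon_\varrho(v_{iM}).
\]
The gap is at most $12N_0$. Property (i) holds because $u\Upsilon_\varrho'(u)\ge-120$. Property (ii) holds with $\Gamma=\infty$ because $\Upsilon_\varrho'(0)=0$.

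For (iii), let $u_i:=v_{iM}$. Extend a direction $z$ in the variables $u$ to the variables $v$ by linear interpolation. By convexity of the square, the resulting direction in $y$ has squared norm at most $2\|z\|_2^2$. The differences $v_l-v_{l-1}$ telescope on each link, so the derivative of $\phi_0$ in this direction equals $\ip{\nabla\bar\phi(u)}{z}$. Hence $\|\nabla\phi_0(y)\|_2\ge\|\nabla\bar\phi(u)\|_2/\sqrt2$. This exceeds $1/6$ when $y$ is supported on its first $K:=(N_0-1)M$ coordinates, so $\phi$ satisfies (iii).

Finally, $\|\nabla^2\phi_0\|\le C_sM^2$ and $\|\nabla^{j+1}\phi_0\|\le C_s\varrho^{3-j}$ for $2\le j\le s$. We have $\epsilon M^2/r\le L_1$ and $\epsilon r^{-\nu}\varrho^{3-\nu}=L_\nu$. If $s\ge4$, then $Mr\ge\frac12\sqrt{L_1/L_3}$, so \eqref{eq:compat} gives
\[
\epsilon r^{-s}M^{3-s}=L_3(Mr)^{3-s}\le2^{s-3}L_s .
\]
Thus $\ell=\bar Cr$ gives the required smoothness when $\bar C$ is large. Lemma \ref{lem:lift} yields the lower bound
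\[
\frac K8\ge c_s\frac{\Delta}{\epsilon r}\sqrt{\frac{L_1r}{\epsilon}},
\]
which is the first term of \eqref{eq:N}.
\end{proof}

\appendix
\section{Related works}\label{app}

\emph{Euclidean rates.} With exact gradients, Carmon et al.\ \cite{guilty} obtained the exponents $7/4$ and $5/3$, each with a logarithmic factor. Li and Lin \cite{lilin} removed the logarithm for $7/4$, and Zhou \cite{zhou} proved both exponents optimal for deterministic methods. With noise, Cutkosky and Mehta \cite{cm} obtained $\epsilon^{-7/2}$ for $s=2$, and He \cite{he} obtained the exponent $3+1/s$ by multi-extrapolated momentum. Patitucci, Jiang and Mokhtari \cite{pjm} proved the Euclidean case $s=2$ of Theorem \ref{th:single}. Arjevani et al.\ \cite{acdfss} proved lower bounds of the form of our noise term for zero-respecting methods, and noted that they extend to general algorithms. The random rotations and Bernoulli oracles in Lemma \ref{lem:lift} follow \cite{cdhs1,acdfsw}. The additional coin $\xi'$ is what allows quadratic chains.

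\emph{Matrix geometries.} Extrapolated versions of Muon under a Lipschitz Hessian are analyzed in \cite{kov1,zl}. When only a moment of the nuclear norm of the noise is bounded, a dimension factor is unavoidable \cite{hps,zl}. The covariance condition of \cite{asgo,schattor} avoids this factor. Accelerated adaptive matrix methods for convex problems appear in \cite{kov2}, with one-sided preconditioners.

\emph{Origins of the techniques.} Choosing increments by online learning is due to \cite{cmo}, and hints are used as in \cite{rs}. Backward weights and Bregman terms anchored at the last iterate come from the analysis of OGM-G and mirror duality for convex functions \cite{kf,mirror}. An asymmetric step that cancels the cubic term is used in \cite{guilty} once nonconvexity has been detected; our perturbation needs no detection. The Rademacher regret bounds of \cite{zigzag} involve UMD constants, which grow with the dimension for the nuclear norm. Smoothed nuclear-norm potentials with one-sided statistics are studied in \cite{jmmm}. The recursion for $(P_t,Q_t)$ has the form of the coupled statistics of KL-Shampoo \cite{kl}.

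\end{document}
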